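# Number of enforceable linear payoff relations in generic repeated games

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-determinant (ZD) strategy lets one player impose linear relations on the average payoffs of a repeated game. Ueda and Tanaka found a symmetric game in which a single player imposes two independent relations at once. We ask how many relations can be imposed when the payoffs are not finely tuned. We consider finite $N$-player games in which every player has at least two actions, and we allow strategies with arbitrary memory. First, we prove that for every transitive symmetry group, no player in a generic game with that symmetry can enforce two independent relations at once. Second, we prove that in a generic game without symmetry, the largest numbers of relations that the individual players can enforce add up to at most $N$, unless there are two players whose numbers of actions differ by one. For each of these exceptional sizes, the bound fails on a non-empty open set of games under perfect monitoring without discounting. Third, we prove that in any weakly symmetric game, generic or not, a common schedule of distinct action costs removes every ZD strategy of dimension greater than one, for all but finitely many scales of the costs.

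## Introduction

Press and Dyson showed that a player of the iterated prisoner's dilemma can confine the two average payoffs to a line, whatever her opponent does [1]. Their zero-determinant (ZD) strategies were later constructed for many players [2, 3] and for larger action spaces [4]. The enforcement of a single relation is now well understood. Ueda characterized the games in which a ZD strategy exists [5], and Dimou and McAvoy characterized when a given relation can be enforced by a strategy with arbitrary memory [6].

Less is known about several relations. There are procedures for designing memory-one strategies that enforce prescribed relations [7, 8]. The closest work to ours is that of Ueda and Tanaka [9], who attached to each ZD strategy a linear space of relations, and thus a dimension. They proved that the relations of different players are always consistent, and that they are independent if the strategy vectors have no zero elements. They also exhibited a symmetric $3\times3$ game with a two-dimensional ZD strategy. For weakly symmetric $N$-player games, they excluded the top dimension $N$ when the strategy vectors have no zero elements or when a player's payoffs are all different.

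Their example has many equal payoffs. This suggests a question that, to our knowledge, has not been studied: how many relations can the players enforce if the payoffs have no coincidences other than those forced by symmetry? A ban on zero elements does not answer it. Tit-for-tat has zero elements, and two players can use it to enforce the same relation in every prisoner's dilemma. Moreover, a strategy need not be a ZD strategy to enforce a relation, as uniform play in rock-paper-scissors shows.

This paper makes three contributions. First, we show that in a generic weakly symmetric game, any strategy enforces at most one independent relation, however many players and actions there are. Second, we show that in a generic game without symmetry, the numbers of relations available to the players add up to at most $N$, with two-player games of size $(m+1)\times m$ as the only exceptions. Third, for ZD strategies we replace genericity by an explicit one-parameter perturbation of an arbitrary game.

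The upper bounds in the first two results hold for any monitoring structure and any discount factor. Our examples assume perfect monitoring, and both the examples and the results on ZD strategies assume no discounting.

## Setup

There are $N\ge2$ players. Player $n$ has the action set $\Sigma_n=\{1,\dots,M_n\}$, and we assume $M_n\ge2$ throughout. A state is an element $\sigma$ of $\Sigma=\prod_n\Sigma_n$, and a game is a map $s=(s_1,\dots,s_N):\Sigma\to\mathbb R^N$. We put $\hat s(\sigma)=(1,s(\sigma))$. Both maps are extended linearly to $\bigotimes_n\mathbb R^{\Sigma_n}$, and $s(x_1,\dots,x_N)$ denotes the value at $x_1\otimes\dots\otimes x_N$. For mixed actions, this is the expected payoff vector.

The game is repeated infinitely often. After each round, the players receive signals whose distribution depends on the state. A strategy chooses a mixed action as a function of the player's own past actions and signals.

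A *relation* is a vector $\alpha=(\alpha_0,\bar\alpha)\in\mathbb R\times\mathbb R^N$, and $\bar\alpha$ is its *linear part*. It represents the equation $\alpha_0+\bar\alpha\cdot e=0$ for the vector $e$ of average payoffs. A strategy *enforces* a linear space $V$ of relations if

$$\lim_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb E\big[\alpha\cdot\hat s(\sigma(t))\big]=0$$

for all $\alpha\in V$ and all strategies of the other players. With discounting, the discounted average replaces this limit.

Let $T_n(a|\sigma')$ be the probability that a memory-one strategy of player $n$ chooses $a$ after the state $\sigma'$. Its *ZD space* consists of the relations $\alpha$ for which some $c:\Sigma_n\to\mathbb R$ satisfies

$$\alpha\cdot\hat s(\sigma')=\sum_aT_n(a|\sigma')c(a)-c(\sigma'_n)\qquad(\sigma'\in\Sigma).\tag{1}$$

The right-hand side telescopes in expectation, so the strategy enforces its ZD space. In the games to which our bounds apply, $\hat s(\Sigma)$ spans $\mathbb R^{N+1}$. A ZD strategy in the sense of Ref. [9] is then one with a non-zero ZD space, and its dimension is the dimension of this space.

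Let $G$ be a group of permutations of the players, with $M_{\pi(n)}=M_n$ for $\pi\in G$. We write $\mathcal L_G$ for the linear space of games satisfying

$$s_{\pi(n)}(\sigma)=s_n(\sigma_{\pi(1)},\dots,\sigma_{\pi(N)})\qquad(\pi\in G).$$

A game is *weakly symmetric* if it belongs to $\mathcal L_G$ for some transitive $G$ [9, 10]. The displayed equalities divide the payoff entries into classes. One entry from each class gives coordinates on $\mathcal L_G$, which we call the free entries.

**Definition 1.** A game is *generic in $\mathcal L_G$* if its free entries are algebraically independent over $\mathbb Q$.

Almost every game in $\mathcal L_G$ is generic. For a generic game, $\hat s(\Sigma)$ spans $\mathbb R^{N+1}$, because this holds for the particular game $s_n(\sigma)=\sigma_n$.

## Results

### Control dimension

We begin by reducing enforcement to a property of the stage game.

**Definition 2.** A mixed action $x$ of player $n$ *secures* $\alpha$ if $\alpha\cdot\hat s(x,\sigma_{-n})\le0$ for all $\sigma_{-n}$. A linear space of relations is *securable* by player $n$ if each of its elements is secured by one of her mixed actions. Her *control dimension* $d_n$ is the largest dimension of such a space.

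The next lemma is a form of Blackwell's approachability theorem [11]. For the connection with the enforcement of a single relation, see also Ref. [12].

**Lemma 1.** *Every space enforced by a strategy of player $n$ is securable by her. The converse holds under perfect monitoring without discounting.*

*Proof.* Suppose that no mixed action secures $\alpha$. By compactness, there is $\eta>0$ such that every $x$ has a reply $\sigma_{-n}$ with $\alpha\cdot\hat s(x,\sigma_{-n})\ge\eta$. Let the other players follow a deterministic sequence of actions. Its first $t-1$ terms determine the distribution of player $n$'s action in round $t$, and we choose the $t$-th term to be a reply to this distribution. The expectation of $\alpha\cdot\hat s$ is then at least $\eta$ in every round, so $\alpha$ is not enforced.

For the converse, Blackwell's theorem says that a player can drive the average of a vector payoff to zero if, for each closed half-space bounded by a hyperplane through zero, some mixed action keeps the expected payoff in that half-space. Apply it to the vector $(\alpha^i\cdot\hat s)_i$, where $(\alpha^i)_i$ is a basis of the space. ∎

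If $V_n$ is securable by player $n$ for each $n$, then $\sum_nV_n$ does not contain $(1,0,\dots,0)$. Otherwise, evaluating the summands at a profile of securing actions would give $1\le0$. This is the consistency property of Ref. [9]. It implies that

$$\alpha\mapsto\bar\alpha\ \text{ is injective on }\sum_nV_n,\qquad\text{and hence}\qquad\dim\sum_nV_n\le N.\tag{2}$$

The spaces $V_n$ may overlap, so Eq. (2) does not bound $\sum_nd_n$ by $N$. In the two-player example of Ref. [9], one has $d_1=d_2=2$.

### Weakly symmetric games

Our first main result shows that this example cannot be made robust by adding players, actions or memory, or by choosing another transitive group.

**Proposition 1.** *Let $G$ be transitive, and let $s$ be generic in $\mathcal L_G$. Then $d_n\le1$ for every player. In particular, no strategy enforces two independent relations.*

The proof is given in Methods. For two players, it follows that $d_1=d_2=1$ in every generic symmetric game. Indeed, the matrix $s_1-s_2$ is skew-symmetric, so the minimax theorem makes the relation $e_1=e_2$ securable.

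### Games without symmetry

Without symmetry, one player may control many relations, but only at the expense of the others.

**Proposition 2.** *Let $G$ be trivial, and let $s$ be generic.*

1. *If $V_n$ is securable by player $n$ for each $n$, then the sum of any $N-1$ of these spaces is direct.*
2. *One has $d_1+\dots+d_N\le N$, unless $N=2$ and, after renumbering the players, $M_1=M_2+1$ and $(d_1,d_2)=(2,1)$.*
3. *If the $V_n$ are ZD spaces, then $\sum_n\dim V_n\le N$ without exception.*

The exception in part 2 is real for every size.

**Proposition 3.** *For each $m\ge2$, there is a non-empty open set of two-player games with $(M_1,M_2)=(m+1,m)$ in which $d_1=2$ and $d_2\ge1$.*

Both proofs are given in Methods. For $m=2$, the open set is a neighborhood of

$$s_1=\begin{pmatrix}1&-1\\1&-1\\-1&1\end{pmatrix},\qquad s_2=\begin{pmatrix}-1&-1\\1&1\\0&0\end{pmatrix}.$$

Here the two parameters of player 1's mixed action suffice to make both payoffs independent of player 2's action. The one parameter of player 2's mixed action suffices to make the three resulting payoff vectors collinear.

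The conclusions of Propositions 1 and 2 also hold on an open dense set of games. By the Tarski–Seidenberg theorem, the games violating them form a semialgebraic set defined over $\mathbb Q$. This set contains no generic game, so it has empty interior and lies in the zero set of a non-zero polynomial. Such arguments are standard in game theory [13].

### Costs of actions

Games used in applications are rarely generic. For ZD strategies, a much smaller perturbation suffices. Let $f_n:\Sigma_n\to\mathbb R$ be injective, and put $f(\sigma)=(f_1(\sigma_1),\dots,f_N(\sigma_N))$. In the game $s-tf$, each player pays a cost that depends only on her own action.

**Proposition 4.** *Let $s$ be any game. For all but finitely many $t\in\mathbb R$, the game $s-tf$ has the following property: if $V_1,\dots,V_N$ are ZD spaces of the respective players and $\dim V_n\ge2$, then*

$$V_n\cap\sum_{m\ne n}V_m=\{0\}.$$

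*If $s$ is weakly symmetric and all the $f_n$ are the same function, then for these $t$ every ZD strategy has dimension one.*

The proof is given in Methods. In particular, the conclusion holds for all sufficiently small $t\ne0$.

### Sharpness of the bounds

Partition $\{1,\dots,N\}$ into sets $C_1,\dots,C_N$, possibly empty, with $|C_n|<M_n$. Choose $g_n:\Sigma_n\to\mathbb R^{C_n}$ so that zero is interior to the convex hull of its values. Define a game by $s_{C_n}(\sigma)=g_n(\sigma_n)$, where $s_{C_n}=(s_m)_{m\in C_n}$.

In any nearby game $\tilde s$, the vector $g_n(\sigma'_n)-\tilde s_{C_n}(\sigma')$ is close to zero. It therefore equals $\sum_aT_n(a|\sigma')g_n(a)$ for some probabilities $T_n$. By Eq. (1), this strategy enforces $e_m=0$ for all $m\in C_n$. Thus every division of the total $N$ that the numbers of actions permit is realized by ZD strategies on an open set. Taking $C_n=\{n\}$ and equal functions $g_n$ shows that Proposition 1 is sharp for every transitive group.

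The bound $\sum_nd_n\le N$ can fail under partial symmetry. Let $(M_1,M_2,M_3)=(2,2,3)$, let $G$ exchange players 1 and 2, and put

$$s(\sigma)=\big(\sigma_1-\sigma_2+g(\sigma_3),\ \sigma_2-\sigma_1+g(\sigma_3),\ h(\sigma_3)\big),$$

where the three values of $(g,h)$ form a triangle with zero in its interior. In all nearby games of $\mathcal L_G$, player 3 can enforce $e_1+e_2=e_3=0$ as above. The difference $s_1-s_2$ vanishes when $\sigma_1=\sigma_2$ and otherwise has the sign of $\sigma_1-\sigma_2$. Hence players 1 and 2 can each enforce $e_1=e_2$, and $d_1+d_2+d_3\ge4$.

## Discussion

We have bounded the number of enforceable relations in generic games with transitive or trivial symmetry. In the transitive case, the simultaneous control found in Ref. [9] always rests on a coincidence among the payoffs. Without symmetry, simultaneous control can be robust, but the players share a total of $N$ relations, apart from one family of two-player games.

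Several questions remain. We have not determined the largest generic value of $\sum_nd_n$ for a general intransitive group. Our argument also uses opponents who can follow any deterministic sequence of actions. A player with long memory might enforce more against a restricted class of opponents. Finally, a coalition that coordinates its actions can enforce more than its members can separately [7], and we do not know its generic control dimension in a symmetric game.

## Methods

### Algebraic tools

A derivation is an additive map $D:\mathbb R\to\mathbb R$ with $D(ab)=aD(b)+bD(a)$. We apply derivations to vectors entry by entry. If numbers are algebraically independent over a subfield $F$, there is a derivation that vanishes on $F$ and takes arbitrarily prescribed values on them [14, Ch. VIII]. For a generic game $s\in\mathcal L_G$, we use two facts.

**(A)** For each $r\in\mathcal L_G$, there is a derivation with $Ds=r$.

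**(B)** Suppose that $s$ satisfies $c$ affine equations whose linear parts are independent on $\mathcal L_G$. If their coefficients lie in a field of transcendence degree at most $q$ over $\mathbb Q$, then $c\le q$.

For (B), solve the equations for $c$ of the free entries. All free entries then lie in a field of transcendence degree at most $\dim\mathcal L_G-c+q$.

The first part of the next lemma extends the sign argument of Ref. [9, Lemma 2] to mixed actions. The second is an envelope identity, in the spirit of Mills's formula for the derivative of the value of a matrix game [15].

**Lemma 2.** *In any game, let $I$ be a set of players, let $\sum_{n\in I}\alpha^n=0$, and let $x_n$ secure $\alpha^n$ for $n\in I$. Write $x=(x_n)_{n\in I}$, and let $\omega$ be any pure profile of the remaining players. Then, for $n\in I$,*

$$\alpha^n\cdot\hat s(x,\omega)=0.\tag{3}$$

*Moreover, if $D$ is a derivation and $r=Ds$, then*

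$$(D\alpha^n)\cdot\hat s(x,\omega)+\bar\alpha^n\cdot r(x,\omega)=0.\tag{4}$$

*Proof.* The left-hand sides of Eq. (3) are non-positive and add up to zero, so they vanish. Each is an average of non-positive numbers. Therefore $\alpha^n\cdot\hat s(x_n,\sigma_{-n})=0$ whenever $\sigma_m$ lies in the support of $x_m$ for all $m\in I\setminus\{n\}$.

Applying $D$ to Eq. (3) gives the left-hand side of Eq. (4) plus the terms $\alpha^n\cdot\hat s(Dx_m,x_{-m},\omega)$ for $m\in I$. The vector $Dx_m$ vanishes outside the support of $x_m$, so the terms with $m\ne n$ are zero. The term with $m=n$ is zero for the same reason, after substituting $\alpha^n=-\sum_{l\ne n}\alpha^l$. ∎

### Proof of Proposition 1

All players have the same number $M$ of actions. Suppose that player 1 has a two-dimensional securable space $V_1$. For each $n\ne1$, choose an element of $G$ sending $1$ to $n$. Permuting coordinates by it turns $V_1$ into a space $V_n$ securable by player $n$, with the same securing actions. All auxiliary games below are symmetric under every permutation, and so belong to $\mathcal L_G$.

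**Step 1: two actions.** Let $M=2$, and rename the actions $0$ and $1$. Let $v(\sigma)\in\mathbb R^2$ list the values $\alpha\cdot\hat s(\sigma)$ for a basis of $V_1$. For each probability distribution $y$ on the profiles $\sigma_{-1}$, the segment from $v(0,y)$ to $v(1,y)$ contains zero. Otherwise, strict separation would give an element of $V_1$ that cannot be secured.

Thus the matrix with columns $v(0,y)$ and $v(1,y)$ is singular for all distributions $y$, and hence for all real vectors $y$. A linear space of singular $2\times2$ matrices has a common left or right null vector, because two rank-one matrices with different images and different kernels have an invertible sum. A common left null vector is impossible, since $\hat s(\Sigma)$ spans $\mathbb R^{N+1}$. A common right null vector, together with Eq. (2), gives the following property.

(∗) For some non-zero $x\in\mathbb C^2$, the vectors $\beta\in\mathbb C^N$ such that $\beta\cdot s(x,\sigma_{-1})$ does not depend on $\sigma_{-1}$ form a space of dimension at least two.

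This says that certain minors, homogeneous in $x$, have a common non-zero root. By elimination theory, (∗) is equivalent to polynomial equations over $\mathbb Q$ in the free entries. Since a generic game satisfies them, every game in $\mathcal L_G$ does.

Consider, however, the game $r_m(\sigma)=\sigma_m\sum_l\sigma_l$. Write $x=(x_0,x_1)$ and $b=\sum_{m\ge2}\sigma_m$. The condition on $\beta$ reads

$$\beta_1x_1b+\big(x_0b+x_1(b+1)\big)\sum_{m\ge2}\beta_m\sigma_m=0\qquad\text{for all }\sigma_{-1}.$$

If $x_0+2x_1\ne0$, the profiles with $b=1$ determine $\beta$ from $\beta_1$. Otherwise $x_1\ne0$, and these profiles give $\beta_1=0$. The profiles with $b=2$ then give $\beta_m=-\beta_2$ for $m\ge3$. In either case the space has dimension at most one, contradicting (∗).

From now on, let $M\ge3$.

**Step 2: a minimal set of players.** By Eq. (2), there is a minimal non-empty set $I$ such that $U=\sum_{n\in I}V_n$ has dimension at most $|I|$. It has at least two members. By minimality, the sum still has dimension at least $|I|$ when one member is omitted. Therefore

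$$\dim U=|I|,\qquad U=\sum_{m\in I\setminus\{n\}}V_m\quad(n\in I).\tag{5}$$

Put $j=N-|I|$, so that $\dim U^\perp=j+1$. Let $K$ be the space of families $k=(\alpha^n)_{n\in I}$ with $\alpha^n\in V_n$ and $\sum_n\alpha^n=0$. By Eq. (5), $K$ projects onto each $V_n$, $n\in I$.

Fix a basis of $K$, and let $F$ be the field generated by its entries and the payoffs. Call $k$ *typical* if its coordinates in this basis are algebraically independent over $F$. Typical elements are dense in $K$. For each typical $k$, fix a profile $x(k)$ of mixed actions securing its components.

Given a typical $k$ and any $k'\in K$, there is a derivation that vanishes on $F$ and satisfies $Dk=k'$. For this derivation, Eq. (4) says that $\hat s(x(k),\omega)$ is orthogonal to every component of $k'$. Hence

$$\hat s(x(k),\omega)\in U^\perp\qquad\text{for all typical }k\text{ and all }\omega.\tag{6}$$

**Step 3: the case $j\ge1$.** The linear parts of $U$ form a space of dimension $|I|$. The vectors supported on $I$ with coordinate sum zero form a space of dimension $|I|-1$. We can therefore choose a typical $k$ and a member $n$ such that $\beta=\bar\alpha^n$ is not a vector of the latter kind. Put $x=x(k)$.

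Let $\Phi$ be the space of functions $\omega\mapsto\gamma\cdot\hat s(x,\omega)$ with $\gamma\in\mathbb R^{N+1}$. It contains the constants, and $\dim\Phi\le j+1$ by Eq. (6). By (A) and Eq. (4), it also contains

$$\varphi_r(\omega)=\beta\cdot r(x,\omega)\qquad\text{for every }r\in\mathcal L_G.$$

We now find $j+2$ independent elements of $\Phi$. The products $\prod_{l\in J}\mathbb 1[\omega_l=a_l]$, where $J\cap I=\emptyset$ and all $a_l\ne M$, form a basis of the functions of $\omega$. Assign such a product the degree $|J|$. Let $\{a,b\}=\{1,2\}$ and $1\le i\le j$.

If $\beta_m\ne0$ for some $m\notin I$, take

$$r_m(\sigma)=\mathbb 1[\sigma_m=a]\sum_{\substack{|J|=i-1\\ m\notin J}}\ \prod_{l\in J}\mathbb 1[\sigma_l=b].$$

The terms of degree $i$ in $\varphi_r$ come from the pairs $(m,J)$ lying outside $I$. They are distinct basis elements with coefficients $\beta_m$, so $\varphi_r$ has degree exactly $i$.

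Otherwise $\sum_m\beta_m\ne0$, and we take

$$r_m(\sigma)=\sum_{|J|=i}\ \prod_{l\in J}\mathbb 1[\sigma_l=a].$$

Again $\varphi_r$ has degree exactly $i$.

In both cases, $\Phi$ contains a function of each degree $0,1,\dots,j$. The choices $a=1$ and $a=2$ give two functions of degree one with independent leading parts. Thus $\dim\Phi\ge j+2$, a contradiction.

**Step 4: the case $j=0$.** Now the linear parts of $U$ fill $\mathbb R^N$, and $U^\perp$ is a line. By Eq. (6), there is a point $p$ with $s(x(k))=p$ for all typical $k$.

For each $r\in\mathcal L_G$, fix a derivation $D_r$ with $D_rs=r$, and put $p_r=D_rp$. Apply $D_r$ to $\alpha^n\cdot(1,p)=0$ and compare with Eq. (4). This gives

$$\bar\alpha^n\cdot r(x(k))=\bar\alpha^n\cdot p_r\qquad\text{for all }n\text{ and all typical }k.\tag{7}$$

We first show that $x(k)$ takes finitely many values. Choose $n$ such that the linear form $\ell(k)=\bar\alpha^n\cdot\mathbf 1$ is not identically zero on $K$. Its coefficients lie in $F$, so it vanishes at no typical $k$. For $\zeta\in\mathbb R^M$, take $r_m(\sigma)=\prod_l\zeta_{\sigma_l}$. Then Eq. (7) becomes

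$$P_k(\zeta)\,\ell(k)=\bar\alpha^n\cdot p_r,\qquad\text{where }P_k(\zeta)=\prod_{l=1}^N\big(x_l(k)\cdot\zeta\big).$$

For fixed $\zeta$, the number $P_k(\zeta)$ is bounded in $k$. The linear form on the right is thus bounded in absolute value by a multiple of $|\ell(k)|$, first on a dense set and then on all of $K$. It is therefore a multiple of $\ell$. Consequently, the polynomial $P_k$ does not depend on $k$. The entries of each $x_l(k)$ add up to one, so unique factorization shows that the profiles $x(k)$ are rearrangements of one another.

Call a value $x$ *essential* if the typical $k$ with $x(k)=x$ span $K$. For such a value, Eq. (7) extends by linearity to all of $K$, and gives $r(x)=p_r$ for every $r$. The games $r_m(\sigma)=\mathbb 1[\sigma_m=a]$ then show that at most one value is essential. The other values are taken only within finitely many proper subspaces of $K$. Hence one value $x$ is taken on a dense subset of $K$.

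By continuity, $z=x_1$ secures every element of $V_1$, so that $\hat s(z,\sigma_{-1})\in V_1^\perp$ for all $\sigma_{-1}$. By symmetry, the same mixed action $z$ has the corresponding property for player $n$ and $V_n$. Using players $2,\dots,N$ and Eq. (5), we obtain $s(a,z,\dots,z)=p$ for every action $a$. In particular,

$$s_i(a,z,\dots,z)=s_i(M,z,\dots,z)\qquad(i=1,2;\ a<M).$$

These $2(M-1)$ equations are independent on $\mathcal L_G$. Indeed, for the game $r_m(\sigma)=g(\sigma_m)+\sum_lh(\sigma_l)$, the left-hand sides equal $g(a)+h(a)$ and $h(a)$ up to constants, and $g,h$ are arbitrary. The coefficients of the equations lie in $\mathbb Q(z)$, which has transcendence degree at most $M-1$. This contradicts (B). ∎

### Proof of Proposition 2

We first study minimal dependent families of relations.

**Lemma 3.** *Let $G$ be trivial and $s$ generic. Let $|I|\ge2$, and let the relations $\alpha^n$, $n\in I$, add up to zero and span a space $U$ of dimension $u=|I|-1$. Suppose that $x_n^\pm$ secures $\pm\alpha^n$. Then $I$ contains all players. If, in addition, $s(x^+)=s(x^-)$, then $x^+=x^-$ and $N=2$.*

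*Proof.* Put $j=N-|I|$, so that $\dim U^\perp=j+2$. Any $u$ of the relations form a basis of $U$. By Eq. (2), their linear parts are independent.

Suppose that $x^+\ne x^-$. The tensors $x^\pm\otimes\omega$ are linearly independent, and there are at least $2^{j+1}$ of them. By Eq. (3), $\hat s$ maps their span into $U^\perp$.

This map is injective. Indeed, Eq. (4) holds for both $x^+$ and $x^-$, and hence for every $\mu$ in the span. If $\hat s(\mu)=0$, then (A) gives $\bar\alpha^n\cdot r(\mu)=0$ for every game $r$, and so $\mu=0$. Injectivity yields $2^{j+1}\le j+2$, that is, $j=0$. It also yields $s(x^+)\ne s(x^-)$.

Suppose next that $x^+=x^-=x$. Then $\alpha^n\cdot\hat s(x_n,\sigma_{-n})=0$ for all $\sigma_{-n}$. It follows that

$$\hat s(a_m,x_{-m},\omega)\in U^\perp\qquad\text{for all }m\in I,\ a_m\in\Sigma_m\text{ and }\omega.$$

Put $w=\sum_{m\in I}(M_m-1)$, so that $w>u$. The tensors $a_m\otimes x_{-m}\otimes\omega$ span a space of dimension at least $2^j(1+w)$. We thus have at least $u2^j(1+w)$ independent affine equations for $s$.

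Their coefficients are generated by the entries of $x$, which involve $w$ parameters, and by the reduced echelon basis of $U$, which involves at most $u(j+2)$ parameters. By (B),

$$u2^j(1+w)\le u(j+2)+w.$$

Since $2^j\ge j+1$, we obtain $2^juw\le u+w<2w$. Therefore $j=0$ and $u=1$, which means $N=2$. ∎

**Part 1.** A dependent family of non-zero relations $\alpha^n\in V_n$ contains a minimal dependent subfamily. After rescaling, this subfamily satisfies the assumptions of Lemma 3. It must therefore involve all players.

**Reduction to two players, and part 3.** Suppose that securable spaces satisfy $\sum_n\dim V_n>N$. By Eq. (2) and part 1, there are non-zero $\alpha^n\in V_n$, $n=1,\dots,N$, that add up to zero and span a space $U$ of dimension $N-1$. Some player, say player 1, has a relation $\gamma\in V_1\setminus\mathbb R\alpha^1$. Since $\alpha^1,\dots,\alpha^{N-1}$ span $U$, part 1 gives $\gamma\notin U$.

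For $m\ge2$, fix any mixed actions $x_m^\pm$ securing $\pm\alpha^m$. For $\varepsilon>0$, let $\xi_\varepsilon$ secure $\alpha^1+\varepsilon\gamma$. We have

$$\alpha^1\cdot\hat s(\xi_\varepsilon,x_{-1}^+)=-\sum_{m\ge2}\alpha^m\cdot\hat s(\xi_\varepsilon,x^+_{-1})\ge0,$$

and hence $\gamma\cdot\hat s(\xi_\varepsilon,x_{-1}^+)\le0$. A limit point as $\varepsilon\to0$ secures $\alpha^1$ and satisfies the same inequality. Replacing $\gamma$ by $-\gamma$ gives an action securing $\alpha^1$ with the opposite inequality. A convex combination $x_1^+$ of the two secures $\alpha^1$ and satisfies $\gamma\cdot\hat s(x^+)=0$. We construct $x_1^-$ in the same way.

Both $\hat s(x^+)$ and $\hat s(x^-)$ are orthogonal to the $N$-dimensional space $U+\mathbb R\gamma$, and both have first coordinate one. They are therefore equal. Lemma 3 gives $N=2$ and $x^+=x^-$.

If a non-zero $\alpha$ satisfies Eq. (1), then $c$ is not constant. A maximizer of $c$ secures $\alpha$, and a minimizer secures $-\alpha$ [5, 9]. Thus for ZD spaces we could have chosen $x_2^+\ne x_2^-$, which proves part 3.

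**The two-player case.** Write $\alpha=\alpha^1$ and $x^+=x^-=(x,y)$. Regard $A=\alpha\cdot\hat s$ and $B=\gamma\cdot\hat s$ as $M_1\times M_2$ matrices. We have shown that

$$x^{\mathsf T}A=0,\qquad Ay=0,\qquad x^{\mathsf T}By=0.$$

It remains to deduce $M_1=M_2+1$. This also excludes $d_1=d_2=2$, because the argument would then apply to both players.

For a set $J$ of columns, let $X_J$ and $Y_J$ be the left and right null spaces of the submatrix $A_J$. Let $\xi\in X_J$ and $\eta\in Y_J$. Applying a derivation with $Ds=r$ to $\xi^{\mathsf T}A_J\eta=0$ gives

$$(D\alpha)\cdot\hat s(\xi,\eta)+\bar\alpha\cdot r(\xi,\eta)=0.$$

As in Lemma 3, it follows that $\hat s$ maps $X_J\otimes Y_J$ injectively into the plane $\alpha^\perp$. In particular,

$$\dim X_J\cdot\dim Y_J\le2.\tag{8}$$

When $J$ contains all columns, both null spaces are non-zero and $\dim X_J-\dim Y_J=M_1-M_2$. Thus either $M_1=M_2+1$, or the range of $A$ is $x^\perp$. We assume the latter and derive a contradiction.

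Let $J_0$ be the support of $y$. By Eq. (8), $X_{J_0}$ has dimension one or two. We choose $J\supseteq J_0$ so that $A_J$ has range $x^\perp$, as follows.

- If the dimension is one, put $J=J_0$.
- If it is two, put $J=J_0\cup\{b\}$, where column $b$ of $A$ is outside the range of $A_{J_0}$. In this case $\hat s$ maps $X_{J_0}\otimes y$ onto $\alpha^\perp$, on which $\gamma$ does not vanish identically. Hence $By$ is outside the range of $A_{J_0}$.

The map $(z,c)\mapsto A_Jz-c\mathbf 1$, restricted to $\mathbf 1^{\mathsf T}z=0$, is onto $\mathbb R^{M_1}$. By the implicit function theorem, there are smooth families $y_\varepsilon$ and $c_\varepsilon$, with $y_\varepsilon$ supported in $J$, such that

$$(A+\varepsilon B)y_\varepsilon=c_\varepsilon\mathbf 1,\qquad\mathbf 1^{\mathsf T}y_\varepsilon=1,\qquad(y_0,c_0)=(y,0).$$

Differentiating at zero gives $Ay'+By=c'\mathbf 1$, and multiplying by $x^{\mathsf T}$ gives $c'=0$. In the second case above, this forces $y'_b\ne0$. In both cases, therefore, $y_\varepsilon$ is positive on $J$ for all $\varepsilon$ in some interval.

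For these $\varepsilon$ we have $c_\varepsilon=0$, because player 1 can secure both signs of $\alpha+\varepsilon\gamma$. An action securing $\alpha+\varepsilon\gamma$ is then a left null vector of $(A+\varepsilon B)_J$. Moreover $|J|\ge M_1$, since $A_J$ has rank $M_1-1$ and a non-zero right null vector. Hence some $M_1\times M_1$ minor of $A+\varepsilon B$ vanishes identically in $\varepsilon$.

Let $L(\lambda)$ be the corresponding submatrix of $\lambda_1s_1+\lambda_2s_2$, and put $p=s(x,y)$. The space $V_1$ consists of the relations $(-\lambda\cdot p,\lambda)$. For all $\lambda$, we therefore have

$$0=\det\big(L(\lambda)-(\lambda\cdot p)\mathbf 1\mathbf 1^{\mathsf T}\big)=\det L(\lambda)-(\lambda\cdot p)\,\mathbf 1^{\mathsf T}\operatorname{adj}(L(\lambda))\mathbf 1.$$

The binary forms $\det L$ and $\mathbf 1^{\mathsf T}\operatorname{adj}(L)\mathbf 1$, of degrees $M_1$ and $M_1-1\ge1$, thus have a common zero in the complex projective line. Their resultant, a polynomial over $\mathbb Q$ in the payoffs, vanishes at $s$.

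This polynomial is not identically zero. If $L$ is diagonal with entries $\ell_i=\lambda_1+i\lambda_2$ for $i=1,\dots,M_1$, the two forms are $\prod_i\ell_i$ and $\sum_i\prod_{l\ne i}\ell_l$, which have no common zero. This contradicts genericity and proves part 2. ∎

### Proof of Proposition 3

Choose distinct mixed actions $x^+,x^-$ of player 1 and a mixed action $y$ of player 2, all with full support. Let $s_1$ be a matrix with kernel $\mathbb Ry$ and range $\{x^+,x^-\}^\perp$. Let $s_2=g\mathbf 1^{\mathsf T}$, where $x^+\cdot g<0<x^-\cdot g$.

The map $(z,\varepsilon,c)\mapsto s_1z+\varepsilon g-c\mathbf 1$, restricted to $\mathbf 1^{\mathsf T}z=0$, is an isomorphism onto $\mathbb R^{m+1}$. By the implicit function theorem, every game $\tilde s$ near $s$ has a mixed action $\tilde y$ near $y$ and small numbers $\varepsilon,c$ such that

$$\tilde A\tilde y=0,\qquad\text{where }\tilde A=\tilde s_1+\varepsilon\tilde s_2-c\mathbf 1\mathbf 1^{\mathsf T}.$$

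Thus $\tilde y$ secures both signs of $\alpha=(-c,1,\varepsilon)$, and $d_2\ge1$.

The matrix $\tilde A$ is close to $s_1$ and has a non-zero kernel, so its rank is exactly $m-1$. Its left null space is therefore close to that of $s_1$, and contains mixed actions $\tilde x^\pm$ near $x^\pm$. Against every action of player 2, both make the expected value of $\tilde A$ zero. The expected value of $\tilde s_2$ is negative under $\tilde x^+$ and positive under $\tilde x^-$. Hence every linear combination of $\alpha$ and $(0,0,1)$ is secured by one of them, and $d_1=2$. ∎

### Proof of Proposition 4

For $t\ne0$ and $\Gamma\subseteq\Sigma$, the vectors $(1,s(\sigma)-tf(\sigma))$, $\sigma\in\Gamma$, have the same rank as the vectors $(1,f(\sigma)-s(\sigma)/t)$. The minors of the latter family are polynomials in $1/t$. Discard finitely many values of $t$, and write $s$ again for $s-tf$. We may then assume that

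$$\operatorname{rank}\hat s(\Gamma)\ge\operatorname{rank}\hat f(\Gamma)\qquad\text{for every }\Gamma\subseteq\Sigma.\tag{9}$$

In particular, $\hat s(\Sigma)$ spans $\mathbb R^{N+1}$. As noted in the proof of Proposition 2, the two signs of any non-zero element of a ZD space are then secured by two distinct pure actions.

Suppose that $V_1$ meets $\sum_{m\ne1}V_m$ non-trivially. We show that $\dim V_1=1$. Choose $\alpha^n\in V_n$ for $n$ in a set $I\ni1$, with $\sum_{n\in I}\alpha^n=0$, $\alpha^1\ne0$, and $|I|$ as small as possible. By minimality, the $\alpha^m$ with $m\in I\setminus\{1\}$ are a basis of their span $U$. Also

$$V_1\cap U=\mathbb R\alpha^1,\tag{10}$$

because a two-dimensional subspace of $U$ contains a non-zero vector that omits one of these basis elements. Put $j=N-|I|$, so that $\dim U^\perp=j+2$.

For $m\in I\setminus\{1\}$, choose distinct pure actions $a_m^\pm$ securing $\pm\alpha^m$. Let $E^\pm$ be the set of all pure actions of player 1 securing $\pm\alpha^1$. Define

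$$\Gamma^\pm=\{\sigma:\sigma_1\in E^\pm,\ \sigma_m=a_m^\pm\text{ for }m\in I\setminus\{1\}\},\qquad\Gamma=\Gamma^+\cup\Gamma^-.$$

By Eq. (3), $\hat s(\Gamma)\subseteq U^\perp$.

The differences of points of $f(\Gamma)$ include non-zero multiples of the $j$ coordinate vectors of the players outside $I$. They also include a vector with non-zero coordinates in $I\setminus\{1\}$. Thus $\operatorname{rank}\hat f(\Gamma)\ge j+2$. If $E^+$ or $E^-$ had two elements, a multiple of the first coordinate vector would occur as well, and the rank would be at least $j+3$. By Eq. (9), both $E^\pm$ are singletons and $\hat s(\Gamma)$ spans $U^\perp$.

Let $\gamma\in V_1$. Some fixed pure action secures $\alpha^1+\varepsilon\gamma$ along a sequence $\varepsilon\downarrow0$. It also secures $\alpha^1$, so it is the element of $E^+$. Since $\alpha^1\cdot\hat s$ vanishes on $\Gamma^+$, we get $\gamma\cdot\hat s\le0$ there. Repeating the argument with $-\gamma$, and then with $-\alpha^1$, shows that $\gamma\cdot\hat s=0$ on $\Gamma$. Hence $\gamma\in U$, and Eq. (10) gives $V_1=\mathbb R\alpha^1$. The same argument applies to every player.

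Finally, suppose that the original game is weakly symmetric and that the $f_n$ coincide. The game with costs is then weakly symmetric too. Relabeling the probabilities in Eq. (1) turns a ZD space of dimension at least two for one player into such a space for every player. By what we have just proved, the sum of these spaces would be direct. Its dimension would be at least $2N$, contrary to Eq. (2). ∎
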